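# Optimal Investment for All Utility Functions when the Gain–Loss Ratio is Finite

Claude

*Autonomous unpublished manuscript*

**Abstract**

W. Schachermayer [S01] identified reasonable asymptotic elasticity as the condition on a utility function $U:\mathbb R\to\mathbb R$ under which the duality theory of optimal investment works in general markets. We exchange the roles of the investor and the market. In a locally bounded semimartingale model, *every* smooth, strictly concave $U$ with $U'(-\infty)=\infty$ and $U'(\infty)=0$ has an optimal investment if and only if the best gain–loss ratio $K$ of the market is finite.

Our main result concerns possibly incomplete markets with continuous prices and $K<\infty$. There the optimal martingale measures $\hat Q$ of all investors obey the same estimate:
$$P[A]^{K}\le \hat Q[A]\le P[A]^{1/K}\qquad\text{whenever } P[A]+\hat Q[A]\le 1 .$$
No condition on asymptotic elasticity and no bound on risk aversion is needed. Both bounds are sharp. In fact we determine which laws of $d\hat Q/dP$ can occur, up to arbitrarily small errors in the law and in $K$. The estimate also holds for utility functions on $]0,\infty[$ satisfying the Inada conditions, whose dual optimizer is shown to be a true martingale in these markets. Examples show that neither the continuity of prices nor the finiteness of $K$ can be dropped.

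**Key words:** utility maximization, incomplete markets, gain–loss ratio, marginal utility price, reverse Hölder inequality.

## 1 Introduction

This paper takes its question from [S01]. There, as in [KS99], one fixes a utility function and asks for a theory valid in all markets. Here we fix the market and ask what is true for all utility functions.

We work on a filtered probability space $(\Omega,\mathcal F_T,(\mathcal F_t)_{0\le t\le T},P)$ satisfying the usual conditions, with $\mathcal F_0$ trivial. The bond price is $1$, and the stock prices form an $\mathbb R^d$-valued locally bounded semimartingale $S$. We write $\mathcal M^e(S)$ and $\mathcal M^a(S)$ for the equivalent and the absolutely continuous local martingale measures, and we assume $\mathcal M^e(S)\neq\emptyset$.

A wealth process has the form $X=x+H\cdot S$, with $H$ predictable and $S$-integrable. Among those starting at $x$, let $\mathcal X^b(x)$ consist of the ones bounded from below, and $\mathcal X^\infty(x)$ of the bounded ones. Under each $Q\in\mathcal M^a(S)$ the former are supermartingales and the latter are martingales [AS94]. Put $\mathcal K=\{X_T: X\in\mathcal X^\infty(0)\}$. By local boundedness, a probability $Q\ll P$ satisfies
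$$Q\in\mathcal M^a(S)\iff E_Q[f]=0\ \text{ for all } f\in\mathcal K. \tag{1}$$

By a *utility function on $\mathbb R$* we mean a continuously differentiable, strictly concave, increasing $U:\mathbb R\to\mathbb R$ with $U'(-\infty)=\infty$ and $U'(\infty)=0$. With $V(y)=\sup_x(U(x)-xy)$, the primal and dual value functions are
$$u(x)=\sup_{X\in\mathcal X^b(x)}E[U(X_T)],\qquad v(y)=\inf_{Q\in\mathcal M^a(S)}E\Big[V\Big(y\frac{dQ}{dP}\Big)\Big]. \tag{2}$$
We use the solution concept of [S01].

**Definition 1.1** A random variable $F$ with values in $]-\infty,\infty]$ is an *optimal terminal wealth* for $x$ if $E[U(F)]=u(x)$ and $U(F)$ is the $L^1(P)$-limit of a sequence $U(F_n)$, where $F_n\le X^n_T$ and $X^n\in\mathcal X^b(x)$.

Theorem 2.2 of [S01] provides such an $F$, together with a minimizer $\hat Q$ of the dual problem, if $u(x)<U(\infty)$ and $U$ has reasonable asymptotic elasticity, that is,
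$$\limsup_{x\to\infty}\frac{xU'(x)}{U(x)}<1<\liminf_{x\to-\infty}\frac{xU'(x)}{U(x)} .$$
The measure $\hat Q$ is the investor's pricing rule: $E_{\hat Q}[f]$ is her marginal utility price of the claim $f$ (see [D97]).

On the side of the market, the relevant quantity is one introduced by A. Bernardo and O. Ledoit [BL00].

**Definition 1.2** The *gain–loss ratio* $K(S)$ is the smallest $K\ge1$ such that $E[f^+]\le K\,E[f^-]$ for all $f\in\mathcal K$. If there is no such number, $K(S)=\infty$.

One has $K(S)\le K<\infty$ precisely if there are $R\in\mathcal M^e(S)$ and $c>0$ with
$$c\le \frac{dR}{dP}\le Kc \tag{3}$$
(proposition 4.1). This is a real restriction. It excludes the Black–Scholes model with non-zero drift, as is stressed in [BP13]. But it is exactly the condition under which every investor has an optimal investment (theorem 2.2).

Suppose then that $K=K(S)<\infty$. In a complete market every investor uses $\hat Q=R$, so prices and probabilities differ at most by the factor $K$. In an incomplete market, (3) only says that *one* martingale measure is close to $P$. Others may be very far from $P$, and the choice among them depends on $U$. It is not clear that anything can be said about this choice uniformly in $U$.

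Indeed, $\hat Q$ need not stay within any factor of $P$ depending only on $K$. Nevertheless, for continuous $S$ we shall prove
$$P[A]^{K}\le \hat Q[A]\le P[A]^{1/K}\qquad\text{if } P[A]+\hat Q[A]\le 1. \tag{4}$$
The side condition always holds for $A$ or for its complement. For instance, if $K=2$, every investor values a bet paying one unit on an event of probability $10^{-4}$ at between $10^{-8}$ and $10^{-2}$. This is so whether or not the event is related to the traded assets, and neither number can be improved.

Behind (4) lies a description of the whole law of $d\hat Q/dP$.

**Definition 1.3** The *profile* of a probability $Q\ll P$ is $\Phi_Q(s)=\int_0^s\gamma(r)\,dr$, $0\le s\le1$, where $\gamma$ is the decreasing rearrangement of $dQ/dP$ under $P$.

For $1\le K<\infty$, let $\mathcal G_K$ be the set of continuous, concave, non-decreasing functions $\Phi$ on $[0,1]$, with $\Phi(0)=0$ and $\Phi(1)=1$, for which there is $s_0\in[0,1]$ such that

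(a) $\Phi(s)/s^{1/K}$ is non-decreasing on $]0,s_0]$,

(b) $(1-\Phi(s))/(1-s)^{K}$ is non-decreasing on $[s_0,1[$,

(c) $(1-s_0)\,\Phi(s_0)\le K s_0\,(1-\Phi(s_0))$.

The profile determines the law of $dQ/dP$, and $Q[A]\le\Phi_Q(P[A])$ for every event $A$. We show that, in a continuous market with gain–loss ratio $K$, the profile of each optimal measure lies in $\mathcal G_K$. Conversely, each member of $\mathcal G_K$ is approximately realized.

Let us compare this with earlier work. Existence theorems which replace asymptotic elasticity by joint conditions on $U$ and $S$ can be found in [KS03], [BČ11], [BČ20] and [R18]. Our existence proof uses familiar tools from that literature and from [S01].

The work closest to our main theorem transfers a weighted norm inequality from some martingale measure to the optimal one. This was done for quadratic, power and exponential criteria in [DMSSS97], [GK98] and [GR02]. It was done by D. Kramkov and K. Weston [KW16] for utilities on $]0,\infty[$ subject to bounds on the relative risk aversion. In those results the form of $U$ enters the hypotheses and the constants. To our knowledge, (4) is the first estimate of this type which is uniform over all utility functions.

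Two ingredients come from analysis. The integration of a reverse Hardy inequality in step 3 of theorem 2.3 is the classical argument for $A_1$-weights [BSW92]. The examples of proposition 3.1 are modelled on the staircase laminates of D. Faraco [F03]. The exponents in (4) are the same as in K. Astala's area distortion theorem [A94], which we do not use.

Section 2 contains the existence theorem 2.2 and the main theorem 2.3. In section 3 we prove the converse to theorem 2.3 and show what happens with jumps or with $K(S)=\infty$. Section 4 supplies two facts on the gain–loss ratio which are used in section 2.

## 2 The Main Results

Whenever $K=K(S)<\infty$, we fix a measure $R$ as in (3). Integrability and uniform integrability then mean the same under $P$ and under $R$. We write $E[\xi;B]$ for $E[\xi\chi_B]$. For integrable $\xi$, (3) gives
$$E_R[\xi;B]\le0\ \Longrightarrow\ E[\xi^+;B]\le K\,E[\xi^-;B]. \tag{5}$$

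The utility function will be eliminated by the following lemma. Its hypotheses involve the sizes of gains and losses, but its conclusion does not.

**Lemma 2.1** *Let $g>0$ be a decreasing function on an open interval $J$, let $a\in J$, and let $\xi$ be a $J$-valued random variable. Put $G=g(\xi)$ and assume that $\xi$, $G$ and $G\xi$ are integrable. Let $1\le K<\infty$, and let $B$ be an event of positive probability such that*
$$E[G(\xi-a);B]\ge0,\qquad E[(\xi-a)^+;B]\le K\,E[(\xi-a)^-;B]. \tag{6}$$
*Define $m_-=E[G\mid B\cap\{\xi<a\}]$ and $m_+=E[G\mid B\cap\{\xi>a\}]$, each being read as $g(a)$ if the conditioning event is null. Then*
$$m_+\le g(a)\le m_-\le K m_+ .$$
*In particular $m_-$, $m_+$ and $E[G\mid B]$ all lie in $[g(a)/K,\,Kg(a)]$.*

**Proof** Only $m_-\le Km_+$ needs an argument. By (6), the two conditioning events are either both null or both non-null, and we may assume the latter. On the first event, $G$ and $(\xi-a)^-$ are both decreasing functions of $\xi$, so their conditional covariance is non-negative. On the second, the conditional covariance of $G$ and $(\xi-a)^+$ is non-positive. Hence
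$$
\begin{aligned}
m_-E[(\xi-a)^-;B]&\le E[G(\xi-a)^-;B]\le E[G(\xi-a)^+;B]\\
&\le m_+E[(\xi-a)^+;B]\le Km_+E[(\xi-a)^-;B].\qquad\blacksquare
\end{aligned}
$$

**Theorem 2.2 (locally bounded case)** *If $K(S)=\infty$, there is a utility function on $\mathbb R$ with $u\equiv\infty$, which therefore has no optimal terminal wealth. If $K=K(S)<\infty$, the following holds for every utility function $U$ on $\mathbb R$.*

*(i) The function $u$ is finite, strictly concave and differentiable, $v$ is its conjugate, and*
$$K^{-1}U'(x)\le u'(x)\le K\,U'(x),\qquad x\in\mathbb R. \tag{7}$$

*(ii) For each $x$ there is a unique optimal terminal wealth. It is the terminal value of a wealth process $\hat X=x+\hat H\cdot S$.*

*(iii) For $y=u'(x)$, the dual problem has a unique minimizer $\hat Q$. It lies in $\mathcal M^e(S)$ and satisfies $y\,d\hat Q/dP=U'(\hat X_T)$. The process $\hat X$ is a $\hat Q$-martingale and an $R$-supermartingale.*

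**Proof** The first assertion is proposition 4.1 (ii). Let $K<\infty$ and normalize $U(0)=0$.

Denote by $\mathcal C(x)$ the set of almost sure limits of sequences $X^n_T$, where $X^n\in\mathcal X^b(x)$ and $X^n_T\ge-w$ for some integrable $w\ge0$ not depending on $n$. This set is convex. Lemma 4.2 below shows that
$$u(x)=\sup_{X\in\mathcal X^\infty(x)}E[U(X_T)]=\sup_{F\in\mathcal C(x)}E[U(F)]. \tag{8}$$

*Step 1: There is an optimal terminal wealth $F\in\mathcal C(x)$.*

For $X\in\mathcal X^\infty(x)$ we have $E_R[X_T]=x$. Since $Kc\ge1$, it follows that $E[X_T^+]\le K(E[X_T^-]+|x|)$. For each $\epsilon>0$ there is $C_\epsilon$ such that $U(z)\le C_\epsilon+\epsilon z$ for $z\ge0$. Therefore
$$E[U(X_T)]\le C_1+K|x|-E[\psi(X_T^-)],\qquad \psi(z):=-U(-z)-Kz .$$
The function $\psi$ is bounded from below on $[0,\infty[$, and $\psi(z)/z\to\infty$ as $z\to\infty$. So $u(x)<\infty$. Moreover, along any maximizing sequence $X^n\in\mathcal X^\infty(x)$, the variables $(X^n_T)^-$ are uniformly integrable and $(X^n_T)$ is bounded in $L^1$. Consequently the variables $U(X^n_T)^+$ are uniformly integrable too.

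Passing to convex combinations (Komlós' theorem), we may assume $X^n_T\to F$ almost surely. The negative parts converge in $L^1$, so along a subsequence they are dominated by an integrable $w$. Thus $F\in\mathcal C(x)$. Fatou's lemma gives $E[U(F)]\ge u(x)$, and (8) gives equality. Applying Scheffé's lemma to the negative parts, we obtain
$$U(X^n_T)\to U(F)\quad\text{in } L^1(P). \tag{9}$$

*Step 2: Let $G=U'(F)$. Then $y:=E[G]$ is finite, the measure $\hat Q$ with density $G/y$ lies in $\mathcal M^e(S)$, and $E_{\hat Q}[F]\ge x$.*

For bounded $h$, the quotients
$$\epsilon^{-1}\big(U(F+\epsilon(h-F))-U(F)\big) \tag{10}$$
increase, as $\epsilon$ decreases from $1$ to $0$, from the integrable variable $U(h)-U(F)$ to $G(h-F)$. If $h\in x+\mathcal K$, their expectations are non-positive by (8). Hence $G(h-F)$ is integrable and $E[G(h-F)]\le0$.

Take $h=x$. Since $G\le U'(x-1)+G|x-F|$, both $G$ and $GF$ are integrable, and $E[GF]\ge xy$. As $\mathcal K$ is a vector space, we also get $E[Gf]=0$ for all $f\in\mathcal K$. Now use (1) and $G>0$.

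*Step 3: $F=\hat X_T$ for a wealth process $\hat X$ with the martingale properties stated in (iii).*

By concavity, $\Delta_n=G(X^n_T-F)-(U(X^n_T)-U(F))$ is non-negative. By (9), its expectation tends to $y(x-E_{\hat Q}[F])\le0$. Hence $E_{\hat Q}[F]=x$ and $\Delta_n\to0$ in $L^1(P)$. Using (9) again, we find $X^n_T\to F$ in $L^1(\hat Q)$.

M. Yor's theorem ([Y78], and [J79] for the vector case) states that the terminal values of those stochastic integrals of a given local martingale which are martingales form a closed subspace of $L^1$. So $\hat X_t=E_{\hat Q}[F\mid\mathcal F_t]$ is a wealth process starting at $x$.

Each $X^n$ is an $R$-martingale with $X^n_t\ge-E_R[w\mid\mathcal F_t]$, and $X^n_t\to\hat X_t$ in probability. By Fatou's lemma, $\hat X$ is an $R$-supermartingale.

*Step 4: The remaining assertions.*

For all $x'\in\mathbb R$, $y'>0$ and $Q\in\mathcal M^a(S)$, we have $u(x')\le E[V(y'\,dQ/dP)]+x'y'$. Equality holds for $(x,y,\hat Q)$, because $V(G)=U(F)-GF$. Hence $y$ is a supergradient of $u$ at $x$, we have $v(y)=u(x)-xy$, and $\hat Q$ is a dual minimizer for $y$. It is the only one, as $V$ is strictly convex.

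Taking $h=x\pm1$ in (10) and using (8), we get
$$\liminf_{\epsilon\searrow0}\frac{u(x\pm\epsilon)-u(x)}{\epsilon}\ge E[G(x\pm1-F)]=\pm y .$$
So $u'(x)$ exists and equals $y$. The number $y$ determines $\hat Q$, hence $F$, hence $x=E_{\hat Q}[F]$. Thus $u'$ is injective and $u$ is strictly concave.

By (5) and step 3, lemma 2.1 applies with $g=U'$, $\xi=F$, $a=x$ and $B=\Omega$. This gives (7). In particular $u'$ takes every positive value, so $v$ is the conjugate of $u$.

Finally, let $F'$ be any optimal terminal wealth, approximated by $F_n'\le \tilde X^{n}_T$ as in definition 1.1. The two non-negative variables
$$V(G)+G\tilde X^{n}_T-U(\tilde X^{n}_T)\qquad\text{and}\qquad U(\tilde X^{n}_T)-U(F_n')$$
have total expectation at most $u(x)-E[U(F_n')]$, which tends to $0$. The convex function $z\mapsto V(G)+Gz-U(z)$ vanishes only at $z=F$. Therefore $\tilde X^{n}_T\to F$ and $U(F'_n)\to U(F)$ in probability, and $F'=F$. $\blacksquare$

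The main theorem also covers investors who cannot borrow. By a *utility function on $]0,\infty[$* we mean a continuously differentiable, strictly concave, increasing $U$ with $U'(0)=\infty$ and $U'(\infty)=0$. One then optimizes over the non-negative wealth processes starting at $x>0$.

If $K(S)<\infty$, then $E[V(y\,dR/dP)]<\infty$ for all $y>0$, so [KS03, theorem 2] applies. It yields an optimal wealth process $\hat X$ and a dual optimizer $\hat Y\ge0$ with the following properties:

- $\hat Y_0=y=u'(x)$ and $\hat Y_T=U'(\hat X_T)$;
- $X\hat Y$ is a supermartingale for every non-negative wealth process $X$;
- $\hat X\hat Y$ is a martingale.

In general markets $E[\hat Y_T]$ may be smaller than $y$; compare [S01, remark 2.5].

**Theorem 2.3 (continuous case)** *Let $S$ be continuous and $K=K(S)<\infty$. Let $U$ be any utility function on $J=\mathbb R$ or on $J=\,]0,\infty[$, and let $x\in J$. Then $U'(\hat X_T)/u'(x)$ is the density of a measure $\hat Q\in\mathcal M^e(S)$, and:*

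*(i) The profile of $\hat Q$ belongs to $\mathcal G_K$.*

*(ii) For every $A\in\mathcal F_T$,*
$$\hat Q[A]\le\Gamma_K(P[A]),\qquad \Gamma_K(s):=\max\{s^{1/K},\,1-(1-s)^K\}, \tag{11}$$
*and (4) holds.*

*(iii) If $K>1$, then for every $a\in J$ with $a<x$,*
$$P\Big[\min_{0\le t\le T}\hat X_t\le a\Big]\le\Big(K^2\,\frac{U'(x)}{U'(a)}\Big)^{K/(K-1)} .$$

**Proof** Write $\xi=\hat X_T$, $g=U'$, $G=g(\xi)$ and $y=u'(x)$. For $a\in J$, let $B_a$ be the event that $\hat X$ takes the value $a$ at some time in $[0,T]$. Let $\tau_a$ be the first such time, with $\tau_a=T$ outside $B_a$. Since $\hat X$ is continuous, $\hat X_{\tau_a}=a$ on $B_a$, and
$$\{\xi<a\}\subseteq B_a\ \text{ for } a\le x,\qquad \{\xi>a\}\subseteq B_a\ \text{ for } a\ge x. \tag{12}$$
For both choices of $J$, the process $\hat X$ is an $R$-supermartingale. Optional sampling and (5) give
$$E[(\xi-a)^+;B_a]\le K\,E[(\xi-a)^-;B_a],\qquad a\in J. \tag{13}$$

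*Step 1: $G/y$ is the density of some $\hat Q\in\mathcal M^e(S)$, and*
$$E[G(\xi-a);B_a]=0,\qquad a\in J. \tag{14}$$

For $J=\mathbb R$ this follows from theorem 2.2. Let $J=\,]0,\infty[$ and $0<a<x$, and put $\tau=\tau_a$.

The wealth process $\hat X^\tau-a$ is non-negative, so $E[\hat Y_\tau(\hat X_\tau-a)]\le y(x-a)$. Since $E[\hat Y_\tau\hat X_\tau]=xy$, this says $y\le E[\hat Y_\tau]$. Next, by (13) and $(\xi-a)^-\le a\chi_{\{\xi<a\}}$,
$$
\begin{aligned}
aE[\hat Y_\tau;B_a]=E[G\xi;B_a]&\le aE[G;B_a]+g(a)E[(\xi-a)^+;B_a]\\
&\le aE[G;B_a]+Ka\,E[G;\xi<a].
\end{aligned}
$$
Outside $B_a$ we have $\hat Y_\tau=G$. Hence $y\le E[G]+K\,E[G;\xi<a]$. Letting $a\searrow0$, we obtain $E[G]=y$.

So $\hat Y$ is a martingale. For $X\in\mathcal X^\infty(0)$ and a large constant $C$, both $(C+X)\hat Y$ and $(C-X)\hat Y$ are supermartingales, whence $E[GX_T]=0$. By (1), $\hat Q\in\mathcal M^e(S)$. Finally $\hat X$ is a $\hat Q$-martingale, which gives (14).

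*Step 2: For $a\in J$,*
$$E[G;\xi<a]\le Kg(a)\,P[\xi<a]\qquad\text{if } a\le x, \tag{15}$$
$$E[G;\xi>a]\ge K^{-1}g(a)\,P[\xi>a]\qquad\text{if } a\ge x. \tag{16}$$

If $B_a$ is null, this is trivial by (12). Otherwise, (13) and (14) allow us to apply lemma 2.1 with $B=B_a$. By (12), the event $B_a$ may be omitted from the definition of $m_-$ in the first case, and from that of $m_+$ in the second.

*Step 3: Proof of (i).*

Let $q$ be a quantile function of $\xi$. Then $\gamma=g(q)/y$ is the decreasing rearrangement of $G/y$. Put $\Phi=\Phi_{\hat Q}$ and $s_0=P[\xi<x]$. For $0<s<1$ and $a=q(s)$ we have
$$
\begin{aligned}
y\Phi(s)&=E[G;\xi<a]+g(a)\big(s-P[\xi<a]\big),\\
y(1-\Phi(s))&=E[G;\xi>a]+g(a)\big(1-s-P[\xi>a]\big),
\end{aligned}
$$
where both coefficients of $g(a)$ are non-negative. If $s<s_0$ then $a\le x$, and if $s>s_0$ then $a\ge x$. So (15) and (16) yield
$$\Phi(s)\le Ks\,\gamma(s)\quad(s<s_0),\qquad K(1-\Phi(s))\ge(1-s)\,\gamma(s)\quad(s>s_0).$$
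As $\Phi'=\gamma$ almost everywhere, the logarithmic derivatives of the two quotients in (a) and (b) are non-negative. This proves (a) and (b).

If $s_0=0$, condition (c) is trivial. Otherwise apply lemma 2.1 with $a=x$ and $B=\Omega$. Then $s_0<1$, and
$$\frac{y\Phi(s_0)}{s_0}=m_-\le Km_+\le K\,E[G\mid\xi\ge x]=K\,\frac{y(1-\Phi(s_0))}{1-s_0}.$$

*Step 4: Every $\Phi\in\mathcal G_K$ satisfies $\Phi\le\Gamma_K$, and (ii) holds.*

For $0\le s<1$, concavity of the left side and convexity of the right side give
$$Ks^{1-1/K}\le1+(K-1)s\le(1-s)^{-(K-1)} .$$
Condition (c) can be written as $\Phi(s_0)\le Ks_0/(1+(K-1)s_0)$. It therefore implies both $\Phi(s_0)\le s_0^{1/K}$ and $1-\Phi(s_0)\ge(1-s_0)^K$. By (a), the first inequality extends to all $s\le s_0$. By (b), the second extends to all $s\ge s_0$. Thus $\Phi\le\Gamma_K$, and (11) follows.

To deduce (4), let $s=P[A]$ and $t=\hat Q[A]$, with $s+t\le1$. We may assume $s,t>0$. The function $h(r)=\ln r\,\ln(1-r)$ is symmetric about $1/2$. It increases on $]0,1/2]$, because
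$$r(1-r)h'(r)=(1-r)\ln(1-r)-r\ln r$$
is concave there and vanishes at both ends.

Suppose first that $s\le t$, so that $h(s)\le h(t)$. By (11), either $t^K\le s$, or
$$K\ge\frac{\ln(1-t)}{\ln(1-s)}\ge\frac{\ln s}{\ln t},$$
which again gives $t^K\le s$. The lower bound in (4) is trivial in this case.

If $t<s$, apply (11) to the complement of $A$. This gives $s^K\le t$ or $(1-t)^K\le1-s$, which is the same alternative with $s$ and $t$ interchanged. Hence $s^K\le t$.

*Step 5: Proof of (iii).*

By (15), $y\Phi(s_0)\le Kg(x)s_0$. Using (a) for $s\le s_0$, and $y\gamma\le g(x)$ on $]s_0,1[$, we get $y\Phi(s)\le Kg(x)s^{1/K}$ for all $s$. The last assertion of lemma 2.1 now gives
$$K^{-1}g(a)P[B_a]\le E[G;B_a]\le Kg(x)\,P[B_a]^{1/K}.$$
Solving for $P[B_a]$ completes the proof. $\blacksquare$

**Corollary 2.4** *Let $S$ be continuous and $1<K=K(S)<\infty$.*

*(i) For $-\frac1{K-1}<p<\frac K{K-1}$, the moment $E[(d\hat Q/dP)^p]$ is bounded by a constant depending only on $K$ and $p$.*

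*(ii) Let $f\ge0$ be a bounded claim, offered at a price $\pi>\int_0^\infty\Gamma_K(P[f>t])\,dt$. For every investor as in theorem 2.3, buying any positive quantity of $f$ strictly lowers the maximal expected utility.*

**Proof** (i) We have $\Gamma_K(s)\le Ks^{1/K}$ and $1-\Gamma_K(s)\ge K^{-1}(1-s)^K$. Since $\Phi$ is concave,
$$K^{-1}(1-s)^{K-1}\le\frac{1-\Phi(s)}{1-s}\le\gamma(s)\le\frac{\Phi(s)}s\le Ks^{1/K-1}.$$
It remains to integrate $\gamma^p$.

(ii) By (11), $E_{\hat Q}[f]<\pi$. For $X\in\mathcal X^b(x)$ and $\theta>0$, the tangent inequality at $\hat X_T$ gives
$$E[U(X_T+\theta(f-\pi))]\le u(x)+\theta y\,(E_{\hat Q}[f]-\pi).\qquad\blacksquare$$

**Remark 2.5** Steps 2–5 use the market only through (12), (13) and (14), and in (14) the inequality "$\ge$" is enough. This inequality has a simple meaning: the investor does not wish to reduce her subsequent trading, by a small fraction, once her wealth has reached $a$. Continuity lets her make this comparison at *every* level $a$ that she passes. With jumps, only the level $a=x$ is guaranteed to be available.

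**Remark 2.6** The same steps give information on some markets with $K(S)=\infty$. Let $S$ be continuous and admit an equivalent local martingale measure of finite entropy. Let $Q^0$ and $Q^f$ be the optimal measures for $U(x)=-e^{-x}$, without and with a bounded random endowment $f$.

The two optimal gains processes are martingales under all local martingale measures of finite entropy [KSt02]. Their difference $X$ is therefore a martingale under both $Q^0$ and $Q^f$. Let $P'$ be the probability proportional to $e^{-f}Q^0$. Then $dQ^f/dP'$ is proportional to $e^{-X_T}$. So steps 2–4 apply to $X$ under $P'$, with $R=Q^0$. We obtain (4) for the pair $(P',Q^f)$, with $K=\exp(\operatorname{ess\,sup}f-\operatorname{ess\,inf}f)$. We do not claim that this exponent is optimal for exponential utility.

## 3 Examples

We first show that theorem 2.3 (i) lists all restrictions on the law of $d\hat Q/dP$, up to approximation.

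**Proposition 3.1** *Let $1\le K<\infty$, $\Phi\in\mathcal G_K$ and $\epsilon>0$. There are a bounded, continuous, real-valued price process $S$ with $K(S)<K+\epsilon$, a utility function on $\mathbb R$ with reasonable asymptotic elasticity, and an initial wealth $x$, such that $\sup_s|\Phi_{\hat Q}(s)-\Phi(s)|<\epsilon$.*

**Proof** Fix $L\in\,]K,K+\epsilon[$.

*Step 1: Discretization.* For small $\delta>0$, choose a partition $0=t_0<\dots<t_n=1$ of mesh less than $\delta$ such that
$$\frac{t_{i+1}}{t_i}<1+\delta,\qquad \frac{1-t_{i-1}}{1-t_i}<1+\delta,\qquad 1\le i\le n-1 .$$
If $0<s_0<1$, arrange that $s_0=t_m$ for some $m$. Put $m=1$ if $s_0=0$, and $m=n-1$ if $s_0=1$.

Let $p_i=t_i-t_{i-1}$, and let $\gamma_i$ be the slope of the chord of $\Phi$ over $[t_{i-1},t_i]$. The $\gamma_i$ are non-increasing. They are positive because $\Phi\le\Gamma_K<1$ on $[0,1[$. Denote by $a_i$ the $p$-weighted mean of $\gamma_1,\dots,\gamma_i$, and by $b_i$ that of $\gamma_i,\dots,\gamma_n$.

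Conditions (a) and (b) give, respectively,
$$\gamma_{i+1}\ge a_i\,\frac{r^{1/K}-1}{r-1},\quad r=\frac{t_{i+1}}{t_i},\qquad\text{if } t_{i+1}\le s_0,$$
$$\gamma_i\le b_{i+1}\,\frac{r^{K}-1}{r-1},\quad r=\frac{1-t_{i-1}}{1-t_i},\qquad\text{if } t_{i-1}\ge s_0 .$$
So $a_i\le\kappa\gamma_{i+1}$ and $\gamma_i\le\kappa b_{i+1}$ in these ranges, for some $\kappa\ge K$ which tends to $K$ as $\delta\to0$.

We also have $a_m\le\kappa b_{m+1}$. This follows from (c) if $0<s_0<1$, and is one of the preceding inequalities otherwise. Since $\gamma_m\le a_m$ and $b_{m+1}\le\gamma_{m+1}$, we conclude that $a_i\le\kappa\gamma_{i+1}$ for all $i\le m$, and $\gamma_i\le\kappa b_{i+1}$ for all $m\le i<n$.

Finally, $a_{i-1}\le(1+\delta)a_i$ for $i\ge2$, and $b_i\le(1+\kappa\delta)b_{i+1}$ for $m<i<n$. For small $\delta$ we therefore have
$$a_m<Lb_{m+1},\qquad a_{i-1}<L\gamma_{i+1}\ \ (1<i\le m),\qquad \gamma_{i-1}<Lb_{i+1}\ \ (m<i<n). \tag{17}$$
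After a slight perturbation preserving (17) and $\sum p_i\gamma_i=1$, we may assume $\gamma_1>\dots>\gamma_n>0$. We may also assume that the profile of the law $\sum p_i\delta_{\gamma_i}$ is within $\epsilon/2$ of $\Phi$.

*Step 2: A finite game.* We describe, under $P$, a walk on the sites $1,\dots,n$. It alternates between *bets*, which will be traded, and *coin tosses*, which will not. Fix a small $\eta>0$.

- An initial bet leads to site $m$ with probability $t_m$, and to site $m+1$ otherwise.
- At the sites $1$ and $n$ the game ends.
- At a site $1<i\le m$, a coin ends the game with probability $p_i/t_i$. Otherwise there is a bet. With probability $1-\eta$ the walk moves to $i-1$ and continues. With probability $\eta$ it moves to $i+1$ and ends there.
- At a site $m<i<n$, a coin ends the game with probability $p_i/(1-t_{i-1})$. Otherwise there is a bet. With probability $1-\eta$ the walk moves to $i+1$ and continues. With probability $\eta$ it moves to $i-1$ and ends there.

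Let $N$ be the final site and $G=\gamma_N$. Let $\hat Q$ have density $G/E[G]$. As $\eta\to0$, we have $P[N=i]\to p_i$. The conditional expectation of $G$, given that the walk has reached $i$ without an $\eta$-move, tends to $a_i$ for $i\le m$ and to $b_i$ for $i>m$.

We attach wealth levels $x_1<\dots<x_n$ to the sites so that every bet is fair under $\hat Q$. Put $x_m=0$ and $x_{m+1}=1$. Fairness of the initial bet determines the starting wealth $x\in\,]0,1[$. Fairness of the remaining bets determines, one after the other, $x_{m-1},\dots,x_1$ and $x_{m+2},\dots,x_n$.

*Step 3: A second measure making all bets fair.* Put $\beta=b_{m+1}$, so that $\beta\le a_m<L\beta$. Define
$$\varphi(t)=\min\{L\beta t,\ a_mt_m-\beta(t_m-t)\},\qquad 0\le t\le t_m .$$
For $1\le i\le m$, put $z_i=\varphi(t_i)/t_i$ and $\zeta_i=(\varphi(t_i)-\varphi(t_{i-1}))/p_i$. We have $\varphi(0)=0$, the slopes of $\varphi$ lie in $[\beta,L\beta]$, and $\gamma_j\ge\beta$ for $j\le m+1$. Hence
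$$z_m=a_m,\qquad z_i,\zeta_i\in[\beta,L\beta],\qquad z_i\ge\min\{L\beta,a_i\}. \tag{18}$$

Define $R$ as follows. The bets have their $\hat Q$-probabilities. The coins at sites $i>m$ have their $P$-probabilities. The coin at a site $1<i\le m$ ends the game with probability $p_i\zeta_i/(t_iz_i)$.

We compute the limit of the density process of $R$ with respect to $P$ as $\eta\to0$. After the initial bet it equals $z_m$ or $\beta$. A later bet multiplies it by a factor tending to $1$ for the likely move. For the $\eta$-move the factor tends to $\gamma_{i+1}/a_{i-1}$ if $i\le m$, and to $\gamma_{i-1}/b_{i+1}$ if $i>m$. The coin at $i\le m$ turns $z_i$ into $\zeta_i$ or $z_{i-1}$. So the limits of the terminal values are
$$\zeta_i\ \ (i\le m),\qquad z_{i-1}\frac{\gamma_{i+1}}{a_{i-1}}\ \ (1<i\le m),\qquad \beta,\qquad \beta\frac{\gamma_{i-1}}{b_{i+1}}\ \ (m<i<n).$$
By (17) and (18), all of them lie in $[\beta,L\beta]$.

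Fix $\eta$ so small that the ratio of the largest to the smallest value of $dR/dP$ is less than $K+\epsilon$, and that $\Phi_{\hat Q}$ is within $\epsilon$ of $\Phi$.

*Step 4: Continuous time.* Divide $[0,T]$ into consecutive intervals, one for each possible move. Take the augmented filtration of a Brownian motion, and call the underlying measure $R$. Decide the $k$-th move by comparing the $k$-th Brownian increment with a threshold. The threshold depends on the earlier moves and is chosen to give the $R$-probabilities of step 3. Define $P$ and $\hat Q$ by their densities with respect to $R$ in the finite game, and put
$$S_t=E_R[x_N\mid\mathcal F_t].$$

The process $S$ is bounded and continuous, starts at $x$, and is constant during the coin tosses. The density process of $\hat Q$ with respect to $R$ is constant during the bets. Hence the product of the two processes is an $R$-martingale, and $\hat Q\in\mathcal M^e(S)$. By proposition 4.1, $K(S)<K+\epsilon$.

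Choose a utility function with $U'(x_i)=\gamma_i$ and with exponential tails, so that it has reasonable asymptotic elasticity. For $X\in\mathcal X^b(x)$,
$$E[U(X_T)]\le E[U(S_T)]+E[G(X_T-S_T)]\le E[U(S_T)].$$
So $S_T$ is the optimal terminal wealth, and $\hat Q$ is the optimal measure. $\blacksquare$

For every $K_1\geq1$, the functions $s^{1/K_1}$ and $1-(1-s)^{K_1}$ belong to $\mathcal G_{K_1}$, with $s_0=1$ and $s_0=0$ respectively. The probability space above has no atoms. Letting $K_1\nearrow K$, we see that (11) is sharp for every value of $P[A]$, among continuous markets with gain–loss ratio at most $K$. Hence so are both bounds in (4). By Fatou's lemma, corollary 2.4 (i) fails at both endpoints.

With jumps, no estimate of this kind survives, however close $K$ is to $1$.

**Proposition 3.2** *Let $K>1$. There are one-period markets with three states and gain–loss ratios tending to $K$, together with utility functions on $\mathbb R$ and events $A$, such that $P[A]\to0$ while $\hat Q[A]\to1-1/K$. There are others for which $P[A]\to1-1/K$ while $\hat Q[A]\to0$.*

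**Proof** Take probabilities $p_i$, densities $\gamma_1>\gamma_2>\gamma_3>0$ with $\sum p_i\gamma_i=1$, and levels $x_1<x_2<x_3$. Let $S_1=x_i$ in state $i$, and $S_0=x=\sum p_i\gamma_ix_i$. If $U'(x_i)=\gamma_i$, then $S_1$ is optimal and $\hat Q$ has the densities $\gamma_i$, as in the preceding proof.

For the first assertion, take $(x_1,x_2,x_3)=(-\delta,0,1)$. As $\delta\to0$, the gain–loss ratio tends to
$$\frac{1-p_3\gamma_3}{(1-p_3)\gamma_3}.$$
Choose $p_1=p_3=\epsilon$, $\gamma_3=1/K$ and $\gamma_2=1/K+\epsilon$. Let $A$ be state $1$, and let $\epsilon\to0$.

For the second assertion, take $(x_1,x_2,x_3)=(0,1,1+\delta)$. The gain–loss ratio tends to $\gamma_1(1-p_1)/(1-p_1\gamma_1)$. Choose $p_1=\epsilon$, $p_2=1/K$, $\gamma_1=K$ and $\gamma_3=\epsilon$. Let $A$ be state $3$, and let $\epsilon\to0$. $\blacksquare$

The martingale property of $\hat Y$ in theorem 2.3 also needs continuity. This is shown by an example of the type given in [KS99, section 5]. Let $S_0=1$ and $0<S_1\le2$, with $\operatorname{ess\,inf}S_1=0$ and $E[1/S_1]<1$. Then $K(S)<\infty$. The logarithmic investor holds only the stock, and $E[\hat Y_1]=yE[1/S_1]<y$.

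Lastly, a small bounded market price of risk is no substitute for a finite gain–loss ratio.

**Proposition 3.3** *For every $\lambda>0$ and $p\in\,]0,1[$ there are a continuous market, with market price of risk bounded by $\lambda$, and an event $A$ of probability $p$, with the following property. Every number in $]0,1[$ equals $\hat Q[A]$ for some initial wealth and some utility function on $\mathbb R$ with reasonable asymptotic elasticity.*

**Proof** Let $T=2$. At time $1$ it is revealed whether $A$ occurs. Afterwards one observes an independent Brownian motion $(W_{t-1})_{1\le t\le2}$. Put $S_t=0$ for $t\le1$, and $S_t=\chi_A(\lambda(t-1)+W_{t-1})$ for $t\ge1$. Let $Z=\exp(-\lambda W_1-\lambda^2/2)$.

For $k\ge2$ and $\theta>0$, let $U'$ be the inverse of $I(z)=z^{-k}-\theta z^k$. The asymptotic elasticities of $U$ are $1-1/k$ at $+\infty$ and $1+1/k$ at $-\infty$. Put $x=E[ZI(Z)]$, and let $F$ equal $I(Z)$ on $A$ and $x$ outside $A$.

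Every $Q\in\mathcal M^a(S)$ has a density proportional to $Z$ on $A$, so $E_Q[F]=x$. The variable $U'(F)$ is proportional to the density of such a measure. By the Fenchel inequality this measure minimizes the dual problem for $y=E[U'(F)]$. By [S01, theorem 2.2] it is the optimal measure for $x$. Thus
$$\hat Q[A]=\frac{p}{p+(1-p)U'(x)} .$$

Given $c>0$, take $k$ so large that $e^{-(k-1)\lambda^2/2}<c<e^{(k+1)\lambda^2/2}$. Then
$$\theta=\frac{E[Z^{1-k}]-c^{-k}}{E[Z^{1+k}]-c^k}$$
is positive, and this choice gives $x=I(c)$, that is, $U'(x)=c$. $\blacksquare$

## 4 The gain–loss ratio

This section does not depend on sections 2 and 3. Part (i) of the next proposition is the dual description of the gain–loss ratio from [BL00] and [BP13]. We include its short proof in our setting.

**Proposition 4.1** *(i) For $1\le K<\infty$, we have $K(S)\le K$ if and only if some $R\in\mathcal M^e(S)$ satisfies (3).*

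*(ii) If $K(S)=\infty$, there is a utility function on $\mathbb R$ with $u\equiv\infty$.*

**Proof** (i) If $R$ satisfies (3) and $f\in\mathcal K$, then $cE[f^+]\le E_R[f^+]=E_R[f^-]\le KcE[f^-]$.

Conversely, let $K(S)\le K$. The functional $\rho(f)=E[Kf^+-f^-]$ is sublinear and continuous on $L^1(P)$. It is non-negative on $\mathcal K$, since $\mathcal K=-\mathcal K$. By the Hahn–Banach theorem there is $Z\in L^\infty$ such that $E[Zf]=0$ on $\mathcal K$ and $E[Zf]\le\rho(f)$ on $L^1(P)$. Testing with $f=\pm\chi_A$ gives $1\le Z\le K$. By (1), $Z/E[Z]$ is the required density.

(ii) For $k\ge2$, choose $f_k\in\mathcal K$ with $E[f_k^+]=2k^2$ and $E[f_k^-]\le1$. Choose $M_k\ge\|f_k\|_\infty$ strictly increasing to infinity. There is a utility function with $U(0)=0$, $U'(M_k)=1/k$ and $U'(-M_k)=k$. It satisfies
$$E[U(f_k)]\ge k^{-1}E[f_k^+]-kE[f_k^-]\ge k .$$
Hence $u(x)\ge E[U(x+f_k/2)]\ge\frac12U(2x)+\frac k2$ for all $x$ and $k$. $\blacksquare$

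Here are two sources of markets with $K(S)<\infty$.

First, take any market and any $Q\in\mathcal M^e(S)$. Truncating $dP/dQ$ from above and from below, and normalizing, produces beliefs which are arbitrarily close to $P$ in variation and under which the gain–loss ratio is finite.

Second, let $dS_t=\sigma_t\,dW_t+\psi'(S_t)\sigma_t^2\,dt$, where $\sigma$ is any bounded predictable volatility and $\psi\in C^2$ is bounded together with its first two derivatives. By Itô's formula, the Girsanov density removing the drift equals
$$\exp\Big(\psi(S_0)-\psi(S_T)+\tfrac12\int_0^T\big(\psi''+(\psi')^2\big)(S_t)\,\sigma_t^2\,dt\Big),$$
which is bounded and bounded away from zero.

It remains to prove (8). We use the following consequence of [DS99, theorem D]. Let $S$ be a local martingale under $R$, and let $H^n$ be integrands with $(H^n\cdot S)_t\ge-w'$ for all $n$ and $t$, where $w'\in L^1(R)$. Then there is an integrand $H$ such that $H\cdot S$ is an $R$-supermartingale and $(H\cdot S)_T\ge\liminf_n(H^n\cdot S)_T$.

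**Lemma 4.2** *Let $K(S)<\infty$ and let $U$ be a utility function on $\mathbb R$. Suppose that $X^n\in\mathcal X^b(x)$, that $X^n_T\ge-w$ for an integrable $w\ge0$, and that $X^n_T\to F$ almost surely. Then $F$ is integrable and*
$$E[U(F)]\le u^\infty(x):=\sup_{X\in\mathcal X^\infty(x)}E[U(X_T)] .$$

**Proof** Fix $R$ as in (3). By Fatou's lemma, $F$ is integrable. As $U$ has an affine majorant, $U(\xi)^+$ is integrable whenever $\xi$ is. So we may assume $U(F)\in L^1$.

We shall repeatedly use Jensen's inequality. If $\xi$ and $U(\xi)$ are integrable, then for every stopping time $\tau$,
$$U(E_R[\xi\mid\mathcal F_\tau])\ge E_R[U(\xi)\mid\mathcal F_\tau]. \tag{19}$$
The right sides form a uniformly integrable family under $R$, and hence under $P$.

*Step 1: If $X=x+H\cdot S$ is an $R$-supermartingale with $U(X_T)\in L^1$, then $E[U(X_T)]\le u^\infty(x)$.*

For $k>|x|$, let $\tau_k=\inf\{t:|X_t|>k\}\wedge T$. We have $X_{\tau_k}\ge E_R[X_T\mid\mathcal F_{\tau_k}]$ and $X_{\tau_k}\to X_T$. By (19) and Fatou's lemma, $U(X_{\tau_k})$ is integrable and
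$$\liminf_k E[U(X_{\tau_k})]\ge E[U(X_T)].$$
It thus suffices to fix $k$, put $\tau=\tau_k$, and show $E[U(X_\tau)]\le u^\infty(x)$.

The processes $X^{(j)}=x+(H\chi_{\{|H|\le j\}})\cdot S$ converge to $X$ uniformly in probability. Choose stopping times $\rho_j$ such that $S^{\rho_j}$ is bounded and $P[\rho_j<T]\to0$. Put
$$\sigma_j=\tau\wedge\rho_j\wedge\inf\{t:|X^{(j)}_t-X_t|>1\},\qquad \xi_j=X^{(j)}_{\sigma_j}.$$
The process $X^{(j)}$ stopped at $\sigma_j$ lies in $\mathcal X^\infty(x)$, and $\xi_j\to X_\tau$ in probability.

The jump of $X^{(j)}$ at $\sigma_j$ is either zero or equal to the jump of $X$. Therefore $\xi_j\ge\xi-1$, where $\xi=\min\{X_\tau,-k\}$ and $U(\xi)\in L^1$. For $0<\theta<1$, concavity gives the integrable lower bound
$$U\big(\theta\xi_j+(1-\theta)x\big)\ge\theta U(\xi)+(1-\theta)\,U\Big(x-\frac{\theta}{1-\theta}\Big).$$
By Fatou's lemma,
$$u^\infty(x)\ge E\big[U(\theta X_\tau+(1-\theta)x)\big]\ge\theta E[U(X_\tau)]+(1-\theta)U(x).$$
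Now let $\theta\nearrow1$.

*Step 2: The general case.*

Let $w_t=E_R[w\mid\mathcal F_t]$ and $\nu_k=\inf\{t:w_t>k\}\wedge T$. Each $X^n$ is an $R$-supermartingale, so $X^n_t\ge-w_t$. The processes $X^n$ stopped at $\nu_k$ are therefore bounded from below by the integrable variable $-(k+w_{\nu_k})$.

The result quoted from [DS99] provides a wealth process $X$, starting at $x$, which is an $R$-supermartingale and satisfies
$$X_T\ge\liminf_nX^n_{\nu_k}\ge E_R[F\mid\mathcal F_{\nu_k}].$$
The last inequality is the conditional Fatou lemma. By (19) and step 1,
$$E\big[U(E_R[F\mid\mathcal F_{\nu_k}])\big]\le u^\infty(x).$$
Almost surely $\nu_k=T$ for all large $k$. A final application of (19) and Fatou's lemma gives $E[U(F)]\le u^\infty(x)$. $\blacksquare$

Since $\mathcal X^\infty(x)\subseteq\mathcal X^b(x)$, and $X_T\in\mathcal C(x)$ for every $X\in\mathcal X^b(x)$, the lemma implies (8).
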